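# The Fingerprint Capacity of Large Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A model owner can mark a language model by teaching it secret key–response pairs. A key is spent once it has been used, so the owner needs many of them. Each must survive a host who holds the weights and may alter or filter the answers at will. We determine when this is possible, for every distribution of models and prompts.

The answer is a decoding quantity. Let $A(M,\varepsilon)$ be the largest error that a corruption of an $\varepsilon$ fraction of the model can force on every reconstruction of its answers to $M$ random prompts. Then $M$ fingerprints of utility cost $\varepsilon$ can survive all hosts whose error is below $A(M,\varepsilon)$, and no $M$ fingerprints survive the best host whose error is above it. This holds up to a dimension-free factor in $\varepsilon$ and a small additive term.

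The optimal scheme is perfectly hidden: its keys are ordinary prompts, statistically independent of the released weights. We also show that isoperimetry of the weights yields a number of fingerprints linear in the parameter count for smooth architectures, with polynomial-time insertion for Gaussian weights.

## 1 Introduction

Fingerprints let the owner of a shared model recognize it behind someone else's API [3, 4]. The owner plants pairs of keys and responses before release, and later checks whether a suspect service returns the planted responses.

Nasery et al. [1] identified *Scalability* as a central requirement. A host can block any key it has seen, so a scheme lasts only as long as its supply of unused keys. Their Perinucleus sampling fits 24,576 fingerprints into Llama-3.1-8B with little loss of utility. They left adaptive attacks for future work. A later study [2] found that such attacks evade ten recent schemes, including Perinucleus.

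The relevant count is therefore the number of fingerprints that work against every host who keeps the model useful. This leads to our question: *for a given loss of utility, how many such fingerprints can a model carry, and which scheme achieves that number?*

Model size does not settle the matter. We exhibit three families of models, each with $P$ parameters, for which the answer at utility cost $\varepsilon$ is $0$, $\Theta(\varepsilon^2P)$ and $\Theta(\varepsilon P)$. What settles it is how many of the model's answers a small change can *erase*.

**Contributions.**

1. We characterize the attack error that $M$ fingerprints can withstand (Theorem 3.3). The theorem makes no assumption on the architecture, the weight distribution or the prompts. Its two directions have the same $M$ and lose no multiplicative factor in the error.
2. We give an attack that is optimal against all schemes, however their keys are chosen and inserted (Section 5). As a consequence, every robust scheme can be replaced by a perfectly hidden one (Corollary 3.4).
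3. We give an explicit scheme for isoperimetric weight distributions that detects every host who gains noticeable accuracy from the weights (Theorem 4.1). We also compute the capacity of three model families (Proposition 4.2).

## 2 Related Works

**Fingerprinting LLMs.** The schemes of [1, 3, 4] insert key–response pairs by fine-tuning, and ForgetMark [12] uses targeted unlearning. Their persistence is measured against particular attacks. The collusion guarantee of [1] assumes that hosts repeat unanimous outputs, and so it excludes removal by a single host.

**Theory of backdoors and watermarks.** The closest result is due to Christiano et al. [5]. For one random trigger, and the worst function and input distribution for a class, they show that the trigger is reliably detectable exactly when $\varepsilon=o(1/\mathrm{VC})$. We treat each model distribution separately, with many triggers that are chosen freely and leak over time. Głuch et al. [6] show that every learning task admits a watermark, a defense or a transferable attack, for players of bounded circuit size.

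Undetectable backdoors are known for particular architectures [7, 8], and removal procedures for particular function classes [9]. Christ et al. [10] prove a weight watermark unremovable under assumptions on the attacker's uncertainty. Moulin and O'Sullivan [11] determine information-hiding capacity for memoryless sources, with a decoder that reads the entire attacked object. None of these works determines how many key–response pairs survive all useful hosts.

**Tools.** Our attack rejects suspicious queries, as in [13], and its analysis uses a variant of the coupling of Haghtalab, Roughgarden and Shetty [14]. We also use the minimax argument behind the dense model theorem [15], Maurey's sampling argument, the pigeonhole argument of correlation rounding [16], and Ball's Markov type inequality [17]. The efficient step in Theorem 4.1 adapts the algorithmic transport of Beigi et al. [20].

## 3 Fingerprints and Erasures

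Prompts come from a finite set $\mathcal X$, and ordinary traffic has law $D$. Responses come from a set $\mathcal Y$ of size $V\ge2$. A model is a function $\theta:\mathcal X\to\mathcal Y$, such as the greedy next token of an LLM. The distance between two models is

$$d(\theta,f)=\Pr_{x\sim D}[\theta(x)\ne f(x)].$$

The base model $\theta$ has a law $\mu$, which describes what a host knows before receiving the weights. Some such uncertainty is needed, since a host who knows $\theta$ can simply serve it. Logarithms are natural, and $\Delta(\mathcal Y)$ is the set of distributions on $\mathcal Y$.

### 3.1 What must a fingerprint withstand?

**Definition 3.1 (Scheme).** A scheme with $M$ fingerprints is a joint law of the base model $\theta\sim\mu$, a released model $f$, keys $X=(x_1,\dots,x_M)$ and responses $Y=(y_1,\dots,y_M)$. The law is public. We evaluate it as follows.

- *Harmlessness.* The **cost** of the scheme is $\mathbb E\,d(\theta,f)$.
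- *Uniqueness.* Let $p_t=\max_y\Pr[y_t=y\mid\theta,X,y_{<t}]$. The **false-match rate** is $p=\frac1M\sum_t\mathbb E\,p_t$. No model built from the base model, the keys and the earlier responses matches more often.
- *Persistence under leakage.* In round $t$, a host deploys a function $g_t:\mathcal X\to\mathcal Y\cup\{\bot\}$, where $\bot$ is a refusal. It computes $g_t$ from $f$, the used keys $x_{<t}$ and private coins, with no computational limit. It is an **$\alpha$-host** if $\frac1M\sum_t\mathbb E\,d(g_t,\theta)\le\alpha$. Its **pass rate** is $\frac1M\sum_t\Pr[g_t(x_t)=y_t]$. The **margin** against this host is the pass rate minus $p$.
- *In-distribution keys.* The scheme is **perfectly hidden** if $(f,X)\sim\mu\otimes D^M$.

Perinucleus sampling of width $k$ has $p=1/k$. Hosts may fine-tune, distill, filter prompts, or suppress confident outputs. Their only constraint is accuracy on ordinary traffic.

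If $\mu$ is induced by a law on weights, a perfectly hidden $f$ can be released by drawing weights from that law conditioned on computing $f$. Those weights are distributed exactly as unmarked weights and are independent of the keys.

### 3.2 The threshold

**Definition 3.2 (Erasure error).** A *corruption* is a joint law of $(\theta,S,Z)$, where $(\theta,S)\sim\mu\otimes D^M$ and $Z$ is a model. Write $S=(s_1,\dots,s_M)$. The cost of the corruption is $\mathbb E\,d(\theta,Z)$. The *erasure error* is

$$A(M,\varepsilon)=\max_{\text{cost}\le\varepsilon}\ \min_{\mathrm{Dec}}\ \frac1M\sum_{t=1}^M\Pr[\mathrm{Dec}_t(Z,S)\ne\theta(s_t)].$$

The corrupter and the decoder both see all $M$ prompts. The definition involves no secret keys and no interaction.

**Theorem 3.3.** For every $\gamma\in(0,1)$ there is $C=O(\gamma^{-18}\log^2V)$ such that the following hold for all $\mu$, $D$, $M$ and $\varepsilon>0$.

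**(a)** There is a perfectly hidden scheme with $M$ fingerprints, cost at most $\varepsilon$, and $y_t=f(x_t)$ for all $t$. For every $\alpha$, its margin against every $\alpha$-host is at least
$$A(M,\varepsilon/C)-\alpha-\gamma-2\varepsilon.$$

**(b)** Every scheme with $M$ fingerprints and cost at most $\varepsilon$ has margin at most $\gamma$ against some $\alpha$-host with
$$\alpha=A(M,C\varepsilon)+\gamma+2\varepsilon.$$

The proofs are in Appendix A. The two parts together show that optimized or unusual keys offer no advantage beyond a factor in the cost.

**Corollary 3.4.** Suppose a scheme with $M$ fingerprints and cost $\varepsilon$ has margin greater than $\gamma$ against every $\alpha$-host. Then a perfectly hidden scheme with $M$ fingerprints and cost at most $C^2\varepsilon$ has margin at least $\alpha-\alpha'-2\gamma-4C^2\varepsilon$ against every $\alpha'$-host.

Indeed, (b) gives $A(M,C\varepsilon)>\alpha-\gamma-2\varepsilon$, and we apply (a) with cost $C^2\varepsilon$.

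**How erasures become fingerprints.** Corrupt the model on a batch of random prompts, and draw a new model from the posterior given the corruption. The new model has law $\mu$ whatever the batch was, and its answers on the batch are hard to predict. This alone is insufficient. The uncertainty might be one bit shared by the whole batch, which the first response would reveal. We therefore perform many such moves and choose the keys sparsely from all their batches. The proof shows that the earlier responses are then of almost no use to a predictor.

**From margins to tests.** Consider an audit with $q$ consecutive fingerprints. By the Azuma–Hoeffding inequality, a model built from $\theta$ and the keys exceeds $\sum p_t+uq$ matches with probability at most $e^{-2u^2q}$. In the scheme of (a), a host that keeps $d(g_t,f)\le\alpha$ falls below $(1-\alpha-u)q$ matches with at most the same probability.

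**Unknown side information.** Suppose the host in (a) also holds a variable $U$ of entropy at most $B$, arbitrarily correlated with the owner's secrets. Then $\sum_tI(x_t;U\mid f,x_{<t})\le B$. By Pinsker's inequality, the guaranteed pass rate drops by at most $\sqrt{B/(2M)}$. More fingerprints thus also protect against underestimating what the host knows.

## 4 Capacity: How Large Can $M$ Be?

### 4.1 Isoperimetric weights

Let the weights $w\in\mathbb R^P$ have law $Q$, and let $w\mapsto\theta_w$ be any measurable architecture. The least error attainable without the weights is

$$\alpha_0=1-\mathbb E_{x\sim D}\max_y\Pr_w[\theta_w(x)=y].$$

No scheme has positive margin against the host that attains $\alpha_0$ by ignoring $f$. Let $\omega(r)$ be the supremum of $\mathbb E\,d(\theta_w,\theta_{w'})$ over couplings of $Q$ with itself satisfying $\mathbb E\|w-w'\|^2\le r$.

**Theorem 4.1.** Consider any of the following cases.

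1. $Q$ satisfies Talagrand's inequality $W_2^2(Q',Q)\le2K\,\mathrm{KL}(Q'\|Q)$ for all $Q'$, and $c=4K\log V$.
2. $Q$ satisfies a Poincaré inequality with constant $K$, and $c=4K(V-1)$.
3. $Q=N(0,I_P)$, and $c$ is a large enough absolute constant times $\log V$.

For every $M$ there is a perfectly hidden scheme of cost at most $\varepsilon=\omega(cM)$ whose margin against every $\alpha$-host is at least $\alpha_0-\alpha-2\varepsilon$. Its pairs $(x_t,y_t)$ are i.i.d. and independent of the base weights. In case 3, insertion takes an expected $O(VP^3)$ forward passes per fingerprint.

For example, suppose the logits $h_w(x)$ satisfy $\mathbb E_x\|h_w(x)-h_{w'}(x)\|_\infty^2\le\Lambda^2\|w-w'\|^2/P$. Suppose also that, for random $(w,x)$, the top two logits are within $u$ of each other with probability at most $bu$. Markov's inequality gives

$$\omega(r)\le\min_{u>0}\Big(2bu+\frac{\Lambda^2r}{Pu^2}\Big)=3\Big(\frac{b^2\Lambda^2r}{P}\Big)^{1/3}.$$

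Cost $\varepsilon$ then allows $\lfloor\varepsilon^3P/(27\,c\,b^2\Lambda^2)\rfloor$ fingerprints.

### 4.2 Three model families

Fix $\alpha,\beta>0$ with $\alpha+\beta<1/2$. The *capacity* is the largest $M$ for which a scheme of cost at most $\varepsilon$ has margin at least $\beta$ against every $\alpha$-host. In the capacity statements below, $\varepsilon$ is small in terms of $\alpha,\beta$, and $P$ is large in terms of $\varepsilon$. Implied constants depend only on $\alpha,\beta$.

**Proposition 4.2.** Let $V=2$.

1. *Redundant knowledge.* If $\mu$ is supported on $2^P$ models at pairwise distance at least $1/4$, then $A(M,\varepsilon)\le8\varepsilon$ for all $M$. The capacity is $0$.
2. *Linear classifiers.* If $\theta_w(x)=\operatorname{sign}\langle w,x\rangle$, with $w\sim N(0,I_P)$ and $x$ uniform on $\{\pm1\}^P$, the capacity is $\Theta(\varepsilon^2P)$.
3. *Independent facts.* Suppose each prompt asks for one of $P$ independent uniform bits, and bit $i$ receives a fraction $\phi_i$ of the traffic. Let $F(\tau)=\sum_{\phi_i\le\tau}\phi_i$. For every $K\ge1$,
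$$\tfrac12F(\varepsilon/M)\le A(M,\varepsilon)\le\tfrac12F(K\varepsilon/M)+\sqrt{2\varepsilon+2/K}.$$
For equally frequent facts, the capacity is $\Theta(\varepsilon P)$.

In the third family, the price of evading $M$ fingerprints is the price of guessing on all facts rarer than about $\varepsilon/M$.

## 5 An Optimal Attack

The attack rests on a structural fact. Every model distribution has a predictor that attains the erasure error and whose own answers cannot be erased.

**Lemma 5.1.** For $\kappa\in(0,1)$ there is $C'=O(\kappa^{-6}\log^2V)$ with the following property. For all $\mu$, $D$, $M$ and $c>0$, there is a function $G(\theta,x)\in\Delta(\mathcal Y)$ such that:

1. For $(\theta,x)\sim\mu\otimes D$, a sample from $G(\theta,x)$ differs from $\theta(x)$ with probability at most $A(M,C'c)+\kappa$.
2. For every corruption $(\theta,S,Z)$ of cost at most $c$, there are functions $H_t(Z,S)\in\Delta(\mathcal Y)$ with
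$$\frac1M\sum_t\mathbb E\,\mathrm{TV}\big(G(\theta,s_t),H_t(Z,S)\big)\le\kappa.$$

**The host.** Set $\eta=\gamma^2/8$, and take $G$ from the lemma with $\kappa=\eta\gamma/2$ and $c=2\varepsilon$.

1. On receiving $f$, draw $\theta_1$ from the conditional law of $\theta$ given $f$.
2. In round $t$, compute the conditional law $\nu_t$ of $x_t$ given $(f,x_{<t})$.
3. Refuse a prompt $x$ if $\eta\,\nu_t(x)>D(x)$. Otherwise answer with a sample from $G(\theta_1,x)$.

Keys that pass the filter can be mixed into a stream of ordinary prompts without changing its law. On that stream, the true base model is a cheap corruption of $\theta_1$. The lemma then says that the base model nearly determines the host's answer distributions, so the host matches little more often than an innocent model does.

## 6 Conclusion

The number of fingerprints that survive all useful hosts is governed by the number of answers that a harmless change can erase. Ordinary prompts are optimal keys, and perfect hiding costs only a dimension-free factor.

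The results have limits. The owner must know $\mu$. Theorem 3.3 is information-theoretic, and its factor $C$ is large. Its converse concerns verification with a constant margin per query, in which Uniqueness holds even when the keys are public and a refusal is not evidence. It does not rule out statistical watermarks that accumulate tiny biases. Extending the characterization to efficient hosts and to coalitions remains open here.

## A Proofs

### A.1 Proof of Theorem 3.3(a)

Set $L=\lceil100/\gamma^2\rceil$, $k=\lceil256L\log V/\gamma^2\rceil$ and $N=kL$. We take $C\ge2N$. Fix a corruption attaining $A=A(M,\varepsilon/C)$.

**Construction.** A *move* on a batch $S$ corrupts the current model to $Z$, and then draws a new model from the conditional law of $\theta$ given $(Z,S)$. For each fixed $S$, a move preserves $\mu$. By the triangle inequality, it changes the model by at most $2\varepsilon/C$ on average.

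Start at $\theta_0=\theta$. Apply moves on independent batches $S^1,\dots,S^N\sim D^M$ to obtain $\theta_1,\dots,\theta_N$, and release $f=\theta_N$. Choose an ordered list of $M$ distinct positions uniformly from the $NM$ positions in the batches. The prompts at these positions are the keys, and $y_t=f(x_t)$.

The cost is at most $\varepsilon$. Given all the batches, every $\theta_j$ has law $\mu$, so the scheme is perfectly hidden. In particular, $x_t$ is independent of $(f,g_t)$. The pass rate of an $\alpha$-host is therefore

$$1-\frac1M\sum_t\mathbb E\,d(g_t,f)\ge1-\alpha-\varepsilon.$$

It remains to prove that $\mathbb E\,p_t\le1-A+\gamma+\varepsilon$ for each $t$.

**Step 1: a short list of predictors.** The best guess for $y_t$ is a function of $(\theta_0,x_{-t},y_{<t},x_t)$, where $x_{-t}$ denotes the other keys. View it as a function of $x_t$, and let $y_{<t}$ range over all values. This gives a list $\mathcal L$ of at most $V^M$ models, determined by $(\theta_0,x_{-t})$.

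Group the moves into $L$ consecutive blocks of $k$. For a model $g$, let $u_\ell(g)$ be the fraction of the $kM$ positions $(j,i)$ in block $\ell$ at which $g(s_i^j)=\theta_j(s_i^j)$.

Let $I$ be the list of positions of the other keys. The position of $x_t$ is uniform outside $I$, independently of the moves. Replacing it by a uniform position changes probabilities by at most $1/k$. Also, $S^j$ is independent of $(\theta_j,f)$, so $\Pr[f(s_i^j)\ne\theta_j(s_i^j)]=\mathbb E\,d(\theta_j,f)\le\varepsilon$. Hence

$$\mathbb E\,p_t\le\mathbb E\max_{g\in\mathcal L}\frac1L\sum_\ell u_\ell(g)+\frac1k+\varepsilon.\tag{1}$$

**Step 2: each block resembles a labeling of $D$.** Identify $g$ with the function $(x,y)\mapsto\mathbf 1[g(x)=y]$, and extend $u_\ell$ linearly. Use the inner product $\langle h,h'\rangle=\mathbb E_{x\sim D}\sum_yh(x,y)h'(x,y)$. Define

$$e_\ell=\min_{\pi:\mathcal X\to\Delta(\mathcal Y)}\ \max_{g\in\mathcal L}|u_\ell(g)-\langle g,\pi\rangle|,$$

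and let $\pi_\ell$ attain the minimum.

Let $\mathcal H$ be the convex hull of $\pm\mathcal L$, and write $h^*(x)=\max_yh(x,y)$. Let $\widehat D_\ell$ be the empirical law of the prompts in block $\ell$. The minimax theorem gives

$$e_\ell=\max_{h\in\mathcal H}\big(u_\ell(h)-\mathbb E_Dh^*\big)\le\max_{h\in\mathcal H}\big(\mathbb E_{\widehat D_\ell}h^*-\mathbb E_Dh^*\big).$$

Given $h\in\mathcal H$, let $\tilde h$ be the average of $L$ independent random elements of $\pm\mathcal L$ with mean $h$. For every $x$,

$$\mathbb E|h^*(x)-\tilde h^*(x)|\le\mathbb E\|h(x,\cdot)-\tilde h(x,\cdot)\|_2\le L^{-1/2}.$$

At a loss of $2L^{-1/2}$, we may thus restrict the maximum to these averages. There are at most $(2V^M)^L\le V^{2ML}$ of them.

Given $(\theta_0,I,x_{-t})$, the list is fixed and the prompts outside $I$ are i.i.d. from $D$. Redrawing the prompts in $I$ changes each empirical mean by at most $2/k$. Hoeffding's maximal inequality for functions with values in $[-1,1]$ now yields

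$$\mathbb E\,e_\ell\le\frac2{\sqrt L}+\frac2k+2\sqrt{\frac{L\log V}{k}}=:e.\tag{2}$$

**Step 3: averaging over blocks.** Let $\mathcal F_\ell$ be generated by $I$, all the batches, and the models up to the end of block $\ell$. The list $\mathcal L$ is $\mathcal F_0$-measurable. Put $\bar\pi_\ell=\mathbb E[\pi_\ell\mid\mathcal F_{\ell-1}]$. Every $g\in\mathcal L$ has norm $1$, so

$$\frac1L\sum_\ell u_\ell(g)\le\frac1L\sum_\ell\Big(\mathbb E[u_\ell(g)+e_\ell\mid\mathcal F_{\ell-1}]+e_\ell\Big)+\Big\|\frac1L\sum_\ell(\pi_\ell-\bar\pi_\ell)\Big\|.$$

The differences $\pi_\ell-\bar\pi_\ell$ are orthogonal martingale increments with second moment at most $1$. The last term therefore has expectation at most $L^{-1/2}$.

Each $\theta_j$ is a fresh sample from the posterior given its corruption. Any guess fixed before that draw agrees with $\theta_j$ on at most a $1-A$ fraction of $S^j$ in expectation. Applying this to the $\mathcal F_{\ell-1}$-measurable maximizer gives

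$$\mathbb E\max_{g\in\mathcal L}\mathbb E[u_\ell(g)\mid\mathcal F_{\ell-1}]\le1-A.$$

Together with (1) and (2), this gives $\mathbb E\,p_t\le1-A+\varepsilon+2e+L^{-1/2}+1/k$. Finally,

$$2e+\frac1{\sqrt L}+\frac1k=\frac5{\sqrt L}+\frac5k+4\sqrt{\frac{L\log V}{k}}\le\frac\gamma2+\frac\gamma4+\frac\gamma4.\qquad\blacksquare$$

### A.2 Proof of Lemma 5.1

Set

$$\rho=\frac{\kappa}{2\log V},\qquad R=\Big\lceil\frac4{\rho\kappa^2}\Big\rceil,\qquad C'=\frac{4(R+1)}{\rho\kappa^2},\qquad\lambda=\frac1{C'c}.$$

For $\pi\in\Delta(\mathcal Y)$, let $\Phi(\pi)=\rho\log\sum_ye^{\pi(y)/\rho}$. Its gradient $\sigma(\pi)$ is the softmax of $\pi/\rho$. We have $\Phi(\pi)\ge\max_y\pi(y)$, and $\Phi(\pi)-\langle\sigma(\pi),\pi\rangle$ is $\rho$ times the entropy of $\sigma(\pi)$. Thus

$$0\le\Phi\le2,\qquad\langle\sigma(\pi),\pi\rangle\ge\max_y\pi(y)-\kappa/2.\tag{3}$$

Direct calculation gives $\Phi(\pi)-\Phi(\pi')-\langle\sigma(\pi'),\pi-\pi'\rangle=\rho\,\mathrm{KL}(\sigma(\pi')\|\sigma(\pi))$. If $\pi'$ is a conditional expectation of a random $\pi$, the linear term has mean zero. Pinsker's inequality then gives

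$$\mathbb E\Phi(\pi)-\mathbb E\Phi(\pi')\ge2\rho\,\mathbb E\,\mathrm{TV}(\sigma(\pi),\sigma(\pi'))^2.\tag{4}$$

**Step 1: an extremal coupling.** Let $\mathcal T_m$ be the set of laws of $(\theta_0,\theta_1,S)$ for which both $(\theta_0,S)$ and $(\theta_1,S)$ have law $\mu\otimes D^m$. This set is compact and convex. For $T\in\mathcal T_m$, let $\pi_t(\theta_1,S)$ be the conditional law of $\theta_0(s_t)$ given $(\theta_1,S)$. It is linear in $T$, because the law of $(\theta_1,S)$ is fixed. So

$$J(T)=\frac1m\sum_{t=1}^m\mathbb E\Phi(\pi_t)+\lambda\,\mathbb E\,d(\theta_0,\theta_1)$$

is convex, and it has a minimizer invariant under permutations of the prompts. Call the minimum $J_m$.

The coupling $\theta_0=\theta_1$ shows that $0\le J_m\le2$. Deleting a prompt from a symmetric minimizer replaces each remaining $\pi_t$ by a conditional expectation, so $J_m\le J_{m+1}$. Hence some $j\in\{1,\dots,R\}$ satisfies $J_{(j+1)M}-J_{jM}\le2/R$.

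Fix a symmetric minimizer $T$ for $m=(j+1)M$. Write $S=(S_1,S_0)$, where $S_1$ consists of the first $M$ prompts. By symmetry, one function $\bar\pi$ satisfies

$$\mathbb E[\pi_t\mid\theta_1,S_0,s_t]=\bar\pi(\theta_1,S_0,s_t)=:\bar\pi_t\qquad\text{for all }t\le M.$$

The restriction of $T$ to the prompts $(s_t,S_0)$ has objective $\mathbb E\Phi(\bar\pi_t)+\lambda\mathbb E\,d(\theta_0,\theta_1)$, which is at least $J_{jM+1}\ge J_{jM}$. Thus $\mathbb E\Phi(\pi_t)-\mathbb E\Phi(\bar\pi_t)\le2/R$. By (4),

$$\mathbb E\,\mathrm{TV}(\sigma(\pi_t),\sigma(\bar\pi_t))\le(\rho R)^{-1/2}\le\kappa/2.\tag{5}$$

Define

$$G(\theta,x)=\mathbb E_{S_0\sim D^{jM}}\,\sigma(\bar\pi(\theta,S_0,x)),$$

with arbitrary values outside the support of $\mu\otimes D$.

**Step 2: $G$ is accurate.** The derivative of $J$ at $T$ in the direction of the coupling $\theta_0=\theta_1$ is nonnegative. By symmetry, this says

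$$\mathbb E\,\sigma(\pi_1)[\theta_1(s_1)]\ge\mathbb E\langle\sigma(\pi_1),\pi_1\rangle+\lambda\,\mathbb E\,d(\theta_0,\theta_1),\tag{6}$$

where $\sigma[y]$ is the mass that $\sigma$ puts on $y$.

The left side is at most $1$, so $\mathbb E\,d(\theta_0,\theta_1)\le C'c$. Thus $(\theta_0,S_1,\theta_1)$ is a corruption of cost at most $C'c$. Seeing $S_0$ can only help its decoder, so $\mathbb E\max_y\pi_1(y)\ge1-A(M,C'c)$. Combining (3), (5) and (6) proves claim 1.

**Step 3: $G$ cannot be erased.** Let $(\theta_1,S_1,Z)$ be any corruption of cost at most $c$. Using fresh randomness, draw:

- $S_0$ from $D^{jM}$;
- $\theta_2$ from the conditional law of $\theta_1$ given $(Z,S_1)$;
- $\theta_0$ from $T$ given $(\theta_1,S)$.

Then $(\theta_0,\theta_2,S)$ has a law in $\mathcal T_m$, and $\mathbb E\,d(\theta_0,\theta_2)\le\mathbb E\,d(\theta_0,\theta_1)+2c$. Its posteriors are $\pi'_t=\mathbb E[\pi_t(\theta_1,S)\mid\theta_2,S]$. Minimality of $T$ gives

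$$\frac1m\sum_{t=1}^m\big(\mathbb E\Phi(\pi_t)-\mathbb E\Phi(\pi'_t)\big)\le2\lambda c.$$

Every summand is nonnegative and $m\le(R+1)M$. By (4) and Cauchy–Schwarz,

$$\frac1M\sum_{t\le M}\mathbb E\,\mathrm{TV}(\sigma(\pi_t),\sigma(\pi'_t))\le\sqrt{(R+1)\lambda c/\rho}=\kappa/2.$$

With (5), the average of $\mathbb E\,\mathrm{TV}(\sigma(\bar\pi_t),\sigma(\pi'_t))$ over $t\le M$ is at most $\kappa$.

Now take conditional expectations of both arguments given $(\theta_1,S_1,Z)$. The first becomes $G(\theta_1,s_t)$. The second becomes a function $H_t(Z,S_1)$, because $(\theta_2,S_0)$ is conditionally independent of $\theta_1$ given $(Z,S_1)$. Convexity of total variation proves claim 2. $\blacksquare$

### A.3 Proof of Theorem 3.3(b)

Take $C=\max(2N,2C')$, with $N$ from A.1 and $C'$ from Lemma 5.1 at $\kappa=\gamma^3/16$. Consider the host of Section 5.

**Error.** The pairs $(\theta_1,f)$ and $(\theta,f)$ have the same law. So $\theta_1\sim\mu$ and $\mathbb E\,d(\theta,\theta_1)\le2\varepsilon$. Let $E_t=\{x:\eta\nu_t(x)\le D(x)\}$ be the set of answered prompts. Its complement has $D$-mass at most $\eta$. In every round, the expected error is therefore at most

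$$A(M,C\varepsilon)+\kappa+\eta+2\varepsilon\le A(M,C\varepsilon)+\gamma+2\varepsilon.$$

**Step 1: hiding keys in ordinary traffic.** The following variables are used only in the analysis. Put $a_t=\mathbf 1[x_t\in E_t]$. Given $(\theta,f,X,Y,\theta_1)$, generate pairs $(b_t,z_t)$ independently over $t$. With probability $\eta a_t$, set $(b_t,z_t)=(1,x_t)$. Otherwise set $b_t=0$ and draw $z_t$ from

$$q_t=\frac{D-\eta\,\nu_t\mathbf 1_{E_t}}{1-\eta\,\nu_t(E_t)}\le\frac D{1-\eta}.$$

This is a probability distribution by the definition of $E_t$.

Given $f$, $\theta_1$, $x_{<t}$ and the earlier pairs, the key $x_t$ has law $\nu_t$. So $z_t$ has conditional law exactly $D$. Writing $z=(z_1,\dots,z_M)$, we get $(\theta_1,z)\sim\mu\otimes D^M$.

**Step 2: the base model predicts the host.** The triple $(\theta_1,z,\theta)$ is a corruption of cost at most $2\varepsilon$. By Lemma 5.1,

$$\frac1M\sum_t\mathbb E\,\mathrm{TV}\big(G(\theta_1,z_t),H_t(\theta,z)\big)\le\kappa.$$

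Let $z^{(t)}$ be $z$ with its $t$-th entry replaced by $x_t$. In the $t$-th term, keep only the event $b_t=1$, on which $z=z^{(t)}$. Given the original variables and the other pairs, this event has probability $\eta a_t$. Hence

$$\frac1M\sum_t\mathbb E\Big[a_t\,\mathrm{TV}\big(G(\theta_1,x_t),H_t(\theta,z^{(t)})\big)\Big]\le\frac\kappa\eta=\frac\gamma2.$$

The pass rate therefore satisfies

$$\frac1M\sum_t\mathbb E\big[a_t\,G(\theta_1,x_t)[y_t]\big]\le\frac1M\sum_t\mathbb E\,H_t(\theta,z^{(t)})[y_t]+\frac\gamma2.\tag{7}$$

**Step 3: the auxiliary variables reveal little.** Let $W=(b_t,z_t)_{t\le M}$. Compare each pair with the reference law that gives $(1,x_t)$ probability $\eta$ and gives $(0,x)$ probability $(1-\eta)D(x)$. This reference depends only on $X$, and the likelihood ratio of each pair is at most $(1-\eta)^{-2}$. Therefore

$$\sum_tI(y_t;W\mid\theta,X,y_{<t})=I(Y;W\mid\theta,X)\le2M\log\frac1{1-\eta}\le4\eta M.$$

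The distribution $H_t(\theta,z^{(t)})$ is a function of $(\theta,X,W)$. If $W$ and $y_t$ were conditionally independent given $(\theta,X,y_{<t})$, its expected mass on $y_t$ would be at most $\mathbb E\,p_t$. Pinsker's and Jensen's inequalities thus bound the average on the right of (7) by $p+\sqrt{2\eta}=p+\gamma/2$. The pass rate is at most $p+\gamma$. $\blacksquare$

The same proof applies when exact matching is replaced by any score in $[0,1]$ that gives zero to refusals, with $p_t$ the best conditional expected score. This covers keyword and semantic matching.

### A.4 Proof of Theorem 4.1

For a prompt $x$, let $m_x$ be the law of $\theta_w(x)$, and let $Q_{x,y}$ be $Q$ conditioned on $\theta_w(x)=y$. In each case we will give a random seed $\xi$, independent of $y\sim m_x$, and a randomized rule producing $w$ from $(\xi,y)$, such that $w$ has law $Q_{x,y}$ given $y$.

**One fingerprint.** Given the current weights $w$:

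1. Draw $x\sim D$ and compute $y=\theta_w(x)$.
2. Draw $\xi$ from its conditional law given $(x,y,w)$.
3. Draw a fresh $y'\sim m_x$, and produce $w'$ from $(\xi,y')$.
4. Record $(x,y')$ and replace $w$ by $w'$.

Given $(x,\xi)$, the weights $w$ and $w'$ are i.i.d. Given $x$, both have law $Q$. Also $\theta_{w'}(x)=y'$. We show below that $\mathbb E\|w-w'\|^2\le c$.

**Many fingerprints.** Repeat the step to obtain $w_0,\dots,w_M$, and release $f=\theta_{w_M}$. Every step preserves $Q$ given its key, so the scheme is perfectly hidden. The recorded pairs are i.i.d. and independent of $w_0$, so $p=1-\alpha_0$.

Averaged over the keys, $(w_t)$ is a stationary reversible Markov chain. Apply the spectral theorem to each coordinate, using $1-a^j\le j(1-a)$ for $a\in[-1,1]$. This gives Ball's inequality [17],

$$\mathbb E\|w_M-w_t\|^2\le(M-t)c.$$

Hence $\mathbb E\,d(\theta_{w_t},f)\le\varepsilon$ for every $t\ge0$, which bounds the cost.

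The key $x_t$ is independent of $(w_t,w_M)$, so $\Pr[f(x_t)\ne y_t]=\mathbb E\,d(\theta_{w_t},f)\le\varepsilon$. As in A.1, an $\alpha$-host agrees with $f$ on at least a $1-\alpha-\varepsilon$ fraction of the keys in expectation. Its pass rate is at least $1-\alpha-2\varepsilon$, which gives the stated margin.

**Cases 1 and 2.** Take $\xi\sim Q$, coupled optimally in $W_2$ with each $Q_{x,y}$. Since $w,w'$ are conditionally i.i.d.,

$$\mathbb E\|w-w'\|^2\le2\,\mathbb E\|w-\xi\|^2=2\,\mathbb E\,W_2^2(Q_{x,y},Q).$$

In case 1, use $\mathbb E\,\mathrm{KL}(Q_{x,y}\|Q)=\mathbb E\log(1/m_x(y))\le\log V$. In case 2, the Poincaré inequality implies $W_2^2(Q',Q)\le2K\chi^2(Q'\|Q)$ [19], and $\mathbb E\,\chi^2(Q_{x,y}\|Q)\le V-1$.

**Case 3.** Let $R=P^2$, and let $\xi_1,\dots,\xi_P$ be independent and uniform on $\{1,\dots,R\}$. To produce coordinate $w_i$, draw $R$ samples from its conditional law under $Q_{x,y}$ given the earlier coordinates $w_{<i}$, and take the $\xi_i$-th smallest. A uniformly chosen order statistic has the parent law, so $w\sim Q_{x,y}$. To draw $\xi_i$ given $(x,y,w)$, rank $w_i$ among $R-1$ fresh samples from the same conditional law.

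Represent the $R$ samples as images of standard normals under the monotone transport map. Then $w_i$ is the image of $\zeta_i$, the $\xi_i$-th smallest of these normals. The variable $\zeta_i$ is standard normal and independent of $(y,w_{<i})$. The standard normal satisfies Talagrand's inequality with $K=1$ [18]. With the chain rule, this gives

$$\mathbb E\|w-\zeta\|^2\le2\,\mathbb E\,\mathrm{KL}(Q_{x,y}\|Q)\le2\log V.$$

The same holds for $w'$ and its normals $\zeta'$.

Given $\xi_i$, the variables $\zeta_i,\zeta'_i$ are i.i.d., so $\mathbb E(\zeta_i-\zeta'_i)^2=2\,\mathbb E\operatorname{Var}(\zeta_i\mid\xi_i)$. By the quantile formula for $W_2$, this is at most twice the expected $W_2^2$ distance between $N(0,1)$ and its empirical measure on $R$ samples. That expectation is $O(R^{-1/2})$ [21]. Summing over coordinates gives $\mathbb E\|\zeta-\zeta'\|^2=O(1)$, and therefore $\mathbb E\|w-w'\|^2=O(\log V)$.

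Each conditional sample is obtained by completing $w_{<i}$ with fresh Gaussians until the response at $x$ is $y$. The expected number of attempts is $\mathbb E[1/\Pr(y\mid x,w_{<i})]\le V$. One fingerprint needs at most $2PR$ such samples, plus one forward pass each for $y$ and $y'$. $\blacksquare$

### A.5 Proof of Proposition 4.2

**Redundant knowledge.** Decode $Z$ to the nearest model in the support of $\mu$. This fails only if $d(Z,\theta)\ge1/8$, which has probability at most $8\varepsilon$. Apply Theorem 3.3(b) with $\gamma<\min(\alpha/2,\beta)$.

**Linear classifiers.** All $o(1)$ terms are as $P\to\infty$. With probability $1-o(1)$, a Gaussian $w$ satisfies $\|w\|^2\ge P/2$ and $\|w\|_\infty\le\log P$. Let $w,w'$ be two such vectors, with unit directions $u,u'$. The Lindeberg central limit theorem gives, uniformly,

$$d(\theta_w,\theta_{w'})=\angle(u,u')/\pi+o(1),\qquad\Pr_x[|\langle u,x\rangle|\le v]\le v+o(1).$$

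Since $\angle(u,u')\le\pi\|w-w'\|/\|w\|$, we have $\omega(r)\le\sqrt{2r/P}+o(1)$. Here $\alpha_0=1/2$, so Theorem 4.1 gives capacity $\Omega(\varepsilon^2P)$.

For the upper bound, take a corruption of cost $\varepsilon$. Decode with $\theta_{w'}$, where $w'$ is a posterior sample of the weights given $(Z,S)$. Then $w'$ is Gaussian and $\mathbb E\|u-u'\|\le2\pi\varepsilon+o(1)$.

A wrongly decoded prompt $s$ has $|\langle u,s\rangle|\le v$ or $|\langle u-u',s\rangle|\ge v$. The fraction of the second kind is at most $\|S\|_{\rm op}\|u-u'\|/(v\sqrt M)$, where $S$ is viewed as an $M\times P$ sign matrix. With probability $1-o(1)$, $\|S\|_{\rm op}=O(\sqrt M+\sqrt P)$ [22, Theorem 4.4.5]. Optimizing $v$ gives, for $M/P$ bounded below,

$$A(M,\varepsilon)=O\Big(\big(\varepsilon+\varepsilon\sqrt{P/M}\big)^{1/2}\Big)+o(1).$$

Theorem 3.3(b) now excludes every $M\ge K\varepsilon^2P$, for a large enough $K=K(\alpha,\beta)$.

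**Independent facts.** For the lower bound, overwrite with a constant every fact that occurs in $S$ and has $\phi_i\le\varepsilon/M$. The cost is at most $\varepsilon$, and the decoder errs with probability $1/2$ on these facts.

For the upper bound, put $\tau=K\varepsilon/M$. Guess at random on facts with $\phi_i\le\tau$. Decode every other fact by the $D$-weighted majority of $Z$ on its prompts. The set $\mathcal B$ of wrongly decoded frequent facts satisfies $\mathbb E\sum_{i\in\mathcal B}\phi_i\le2\varepsilon$.

Let $n_i$ count the occurrences of fact $i$ in $S$, so $\mathbb E\,n_i^2\le M\phi_i+M^2\phi_i^2$. There are at most $1/\tau$ frequent facts. By Cauchy–Schwarz,

$$\frac1M\,\mathbb E\sum_{i\in\mathcal B}n_i\le\frac1M\Big(2\varepsilon\sum_{\phi_i>\tau}\frac{\mathbb E\,n_i^2}{\phi_i}\Big)^{1/2}\le\sqrt{2\varepsilon+2/K}.$$

This proves the bounds on $A$. When every $\phi_i=1/P$, the function $F$ jumps from $0$ to $1$ at $1/P$, and the two parts of Theorem 3.3 give capacity $\Theta(\varepsilon P)$. $\blacksquare$
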